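# The Value of Controlled Anonymity: Minimax Regret of Reputation Systems with Unfair Raters and Discriminating Sellers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Concealing traders' identities has long been proposed as a defense for online reputation systems. This paper determines how much protection the concealment of buyers provides. A marketplace assigns $T$ purchases by fair buyers, who arrive independently at fixed unknown frequencies, to $K$ sellers whose quality may change arbitrarily. An adversary who sees all past transactions controls the sellers' service and $k$ unfair buyer identities, which may submit any number of ratings. Before serving a buyer, sellers learn only which of $G$ fixed classes, known to the marketplace, she belongs to. Up to factors polylogarithmic in $T$, the minimax expected regret against the best fixed seller is

$$\min\Big\{T,\ \sqrt{T\,\big(k+K\min\{G,k+1\}\big)}\Big\}.$$

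The numbers of sellers and of unfair identities thus add under anonymity and multiply under transparency. If a constant fraction of raters is unfair, a transparent marketplace can in the worst case improve only by logarithmic factors on buyers who ignore one another. The upper bounds are attained by polynomial-time mechanisms that place no limit on rating frequency.

## INTRODUCTION

A reputation system is meant to spare each buyer the expense of testing every seller herself. Dellarocas (2004) identified two obstacles: buyers can report experiences they did not have, and sellers can treat different buyers differently. He showed that changing quality makes matters worse, because a few raters can flood the recent record. Among his remedies was *controlled anonymity*, in which the marketplace knows who its members are but hides this from their trading partners. His case for it was qualitative. He also noted that it cannot stop ballot stuffing, since conspirators can signal to each other, and he left open how to resist flooding when identities are not authenticated.

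Later work measures a reputation system by its *regret*, the quality that fair buyers lose relative to the best seller. Awerbuch and Kleinberg (2008) obtained small average regret after polylogarithmically many synchronous rounds. They assume that a constant fraction of users is honest and that like-minded users face the same quality, which excludes discrimination. Vial, Shakkottai, and Srikant (2021), Mitra et al. (2022), and Kwon et al. (2022) treat quality that is steady over time. Christiano (2016) allows arbitrary user-specific payoffs, but each user observes the payoff of every option. He left open the case in which only the chosen option is observed, and expected regret $\Omega(\sqrt{TKN})$ there for $N$ users. None of these results relates performance to what sellers are told about their customers.

This paper establishes that relation up to logarithmic factors (Figure 1). It first describes an attack in which discrimination and unfair ratings together erase the evidence of which seller is honest. It then gives a mechanism for marketplaces that conceal their buyers. Its guarantee does not depend on the number of fair buyers or the volume of unfair ratings, and it need not know the number of unfair identities. The paper closes with design implications and open questions.

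*Figure 1. Minimax regret with independent arrivals, up to logarithmic factors and capped at $T$*

| What a seller learns about the current buyer | Regret |
|---|---|
| Nothing | $\sqrt{T(K+k)}$ |
| One of $G\le k+1$ fixed classes | $\sqrt{T(KG+k)}$ |
| Her identity | $\sqrt{TK(k+1)}$ |

## UNFAIR RATINGS AND DISCRIMINATION UNDER PARTIAL DISCLOSURE

There are $K\ge2$ sellers and finitely many buyer identities. Each identity is fair or unfair and belongs to one of $G$ classes. Both attributes are fixed in advance. Each fair identity $i$ has a frequency $\lambda_i$, and these frequencies sum to one.

At every purchase, the *mechanism* sees the buyer's identity and class, selects a seller, and receives a rating in $[0,1]$. It knows neither the frequencies nor who is fair. Trade lasts for a known number $T\ge4$ of rounds, whose boundaries the mechanism does not see. Round $t$ has three stages.

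1. *Flooding.* Unfair identities make any finite number of purchases, one at a time. Each sees the selected seller and reports any rating.
2. *Service.* The adversary fixes the quality $q_t(g,s)\in[0,1]$ that seller $s$ will give a buyer of class $g$.
3. *Fair purchase.* A buyer $i_t$, of class $g_t$, is drawn from $\lambda$ independently of the past. The mechanism selects $s_t$. The buyer reports $q_t(g_t,s_t)+e_t\in[0,1]$.

The *subjective term* $e_t$ covers noise and personal rating standards. It may depend on the buyer and on history, but its conditional mean must not depend on the mechanism's random draws for the current purchase. The adversary controls the unfair identities and sees the whole past, including the mechanism's earlier draws. The regret is

$$\max_s\ \mathbb E\sum_{t=1}^T\big[q_t(g_t,s)-q_t(g_t,s_t)\big].$$

Controlled anonymity is the case $G=1$. Transparency, written $G=\infty$, is the case in which every identity can have its own class. Let $\mathrm{Reg}^*$ be the smallest worst-case regret that a mechanism can guarantee over markets with at most $k$ unfair identities. Throughout, $c$ and $C$ are positive absolute constants and $H_n=1+\frac12+\dots+\frac1n$.

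**Theorem.** In this model, let $\Psi=\min\{T,\sqrt{T(k+K\min\{G,k+1\})}\}$. For all $k\ge0$ and $1\le G\le\infty$,

$$\frac{c\,\Psi}{\log^2T}\ \le\ \mathrm{Reg}^*\ \le\ C\,\Psi\log^4T .$$

The same bounds hold if fair ratings are required to be exact, that is, $e_t=0$.

The theorem follows from the four propositions below. All proofs are in the Appendix.

### Effects When Buyers Are Anonymous

Ballot stuffers can imitate the fair buyers of a market in which their own seller is the best. Anonymity does not prevent this.

**Proposition 1.** For $G=1$ and $k\ge1$, every mechanism has regret at least $\frac1{32}\sqrt{T\min\{k,T\}}$ in some market with at most $k$ unfair identities.

### Effects When Sellers Can Recognize Buyers

Suppose that one honest seller gives everyone quality $\frac12+\varepsilon$. Its rivals give quality $\frac12$, but they match the honest seller for any buyer who has already bought from it a certain number of times. A buyer who investigates the honest seller therefore stops seeing a difference before she can confirm one. Her service has improved overall, but she cannot distinguish that from a drift in her own standards. Each buyer retains a little evidence, and the unfair raters cancel it in the aggregate.

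**Proposition 2.** Let $K\ge8$, $1\le N\le T$ and $0<\delta\le\frac12$. There is a random market with the following properties.

- There are $N$ identities, each in its own class and each unfair independently with probability $\delta$. One fair identity is added if none is fair.
- One seller gives the same constant quality to everybody.
- The subjective terms are drawn before trade begins.

In this market, every mechanism has expected regret against that seller of at least

$$c\,\delta\min\{T,\sqrt{TKN}\}/\log^2T .$$

Buyers who ignore one another and each run Exp3 (Auer et al., 2002) have total regret $O(\sqrt{TKN\log K})$. For constant $\delta$, sharing ratings therefore gains at most logarithmic factors in this market. The proposition also gives, up to such factors, the lower bound that Christiano expected, for sellers who discriminate adaptively.

The drift used in the proof is a sum over dyadic intervals, as in Dwork et al. (2010). It plays the role of the multiscale walk of Dekel et al. (2014). Canceling weak evidence by a mixture is a familiar argument in robust statistics (e.g., Qiao & Valiant, 2018).

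The attack needs little information. Unfair raters need only recognize their fellow conspirators, so concealing sellers who can signal does not stop it. The rivals use just one bit about the current buyer. That bit depends on her history and is hidden from the marketplace, which is why the theorem specifies fixed, known classes.

## MECHANISMS THAT ATTAIN THE BOUND

### Immunizing a Marketplace with Few Classes Using Team Referral

Under anonymity, fair buyers who follow the same policy face the same expected differences between sellers. Buyers can therefore pool their ratings in teams, and a team can be split when some of its members disagree with the rest. Each team concentrates on a few sources of advice, and good advice spreads between teams by referral.

Referral among users is due to Awerbuch and Kleinberg (2008). The learning rule below combines the exploration bonus of Auer et al. (2002) with unequal learning rates (Gaillard, Stoltz, & van Erven, 2014; see also Lattimore, 2015).

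#### Description of Team Referral

Assume $K\le T$, and run a separate copy of the mechanism for each class. Fix $0<\eta\le1/(30H_T)$ and set

$$\eta_r=\eta/r\quad(r=1,\dots,T),\qquad \Gamma=\sum_r\eta_r,\qquad\gamma=10\Gamma\le\tfrac13 .$$

**Step 1: Placement.** Take a complete binary tree of height $h=\lceil2\log_2T\rceil$, and identify each node with its set of leaves. Assign each identity to an independent uniform leaf. Let $K'$ be the least power of two that is at least $K$. The $K'$ nodes at depth $\log_2K'$ are called *districts*.

**Step 2: Lists.** Each district draws a list of $T$ independent *sources*. With equal probability, a source is a uniform seller or a uniform leaf.

**Step 3: Teams.** The *teams* are nodes that partition the leaves. Initially they are the districts. A team uses its district's list. It keeps a weight $w_r$, initially 1, for each list position. It also keeps a counter $X_{z,r}$, initially 0, for each position and each node $z$ within the team, including the team itself. Its distribution over positions is

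$$p(r)=(1-\Gamma)p'(r)+\eta_r,\qquad p'(r)=\frac{\eta_rw_r}{\sum_j\eta_jw_j}.$$

**Step 4: Referral.** When a buyer arrives, her team draws a position $\rho$ from $p$. If that source is a seller, she is sent there. If it is a leaf, the team containing that leaf makes a fresh draw, and so on. If the chain never reaches a seller, seller 1 is used. The distribution of the outcome can be computed by solving a linear system.

**Step 5: Learning.** After the rating $R$ arrives, only the buyer's own team updates. For every $r$ it computes

$$A_r=R\Big(\frac{\mathbf 1[\rho=r]}{p(r)}-1\Big),\qquad\beta_r=\frac{\eta_r}{p(r)}\le1 .$$

It adds $\eta_r(A_r+\beta_r-\gamma)$ to $\ln w_r$. For each of its nodes $z$ that contains the buyer, it adds $\eta_r(A_r-\gamma)$ to $X_{z,r}$.

**Step 6: Splitting.** If a counter exceeds $20\ln T$, the team raises an *alarm*. Unless it is a leaf, it is replaced by its two children, with fresh weights and counters.

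#### Analysis of Team Referral

Each purchase takes a number of arithmetic operations polynomial in $T$.

**Proposition 3.** Let $G$ be finite, $K\le T$ and $0<\eta\le1/(30H_T)$. For every $k$, in every market with at most $k$ unfair identities, team referral has regret at most

$$C\Big(\eta T\log^2T+\frac{(KG+k)\log^6T}{\eta}\Big).$$

### Immunizing a Transparent Marketplace Using Personal Weights

When $G>k+1$, a simpler mechanism attains the bound. It adapts the construction of Christiano (2016), which builds on Freund et al. (1997), to the case in which only the selected seller is rated.

Fix $0<\eta\le1/(4K)$ and $\pi=1/(T+1)$. Keep a number $x_{i,s}$, initially 1, for each identity and seller. Send buyer $i$ to seller $s$ with probability $p(s)$ proportional to

$$Z_s=(1-\pi)x_{i,s}\prod_{j\ne i}\big(\pi+(1-\pi)x_{j,s}\big).$$

Identities not yet seen contribute a factor of 1. If she rates the selected seller $s'$ with $R$, multiply every $x_{i,s}$ by $e^{\eta a_s}$, where

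$$a_s=(1-R)\big(1-\mathbf 1[s=s']/p(s)\big)-4\eta K .$$

**Proposition 4.** For every $G$, with at most $k$ unfair identities, this mechanism has regret at most $4\eta KT+\big(1+\ln K+k\ln(T+1)\big)/\eta$.

### Issues in Communities Where Identities Are Cheap

Within this model, Propositions 1 and 3 answer the question about flooding without authentication. Team referral does not take $k$ as an input. Each additional unfair identity raises its regret bound by a fixed amount, however many ratings that identity submits. Some obstacle to creating identities is nevertheless necessary in the worst case, since $T$ of them force regret $T/32$.

## CONCLUSIONS AND MANAGERIAL IMPLICATIONS

The results confirm the value of controlled anonymity and give its size. Up to logarithmic factors, they suggest three guidelines for marketplaces that fit the model.

- **Conceal the buyer until service is committed.** For an average loss $\alpha$ per purchase, with $K$ small relative to $\alpha^2T$, an anonymous marketplace tolerates about $\alpha^2T$ unfair identities. A transparent one tolerates about $\alpha^2T/K$. Identities may be revealed afterward.
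- **Disclose only coarse, fixed attributes.** Up to about $k/K$ classes leave the rate unchanged. With about $k$ classes, the benefit of anonymity is gone.
- **Limit identities rather than ratings.** The optimal rate is attainable without a frequency filter.

Several questions remain. The logarithmic factors are large, and Proposition 3 relies on independent arrivals at fixed frequencies. The lower bound for transparent markets needs either drifting rating standards or a benchmark seller whose quality varies by buyer. It is not claimed for unbiased ratings together with a benchmark seller who treats everyone alike. Fixed classes that sellers can see but the marketplace cannot are also not covered.

## APPENDIX

Two standard facts are used. First, $e^x\le1+x+x^2$ for $x\le1$. Second, by Ville's inequality, a nonnegative supermartingale ever exceeds $a$ times its initial value with probability at most $1/a$.

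Both lower bounds use the following arrival scheme on $N$ identities. Fair identities have equal frequencies. In each flooding stage, the adversary draws identities uniformly and lets them purchase until it draws a fair one, which it discards. Successive buyers are then independent and uniform on all $N$ identities.

Call the first $T$ purchases, fair or unfair, the *opening*. After the opening, unfair purchases stop and all sellers match the benchmark seller $s^*$, so no further regret accrues. If no identity is fair, one fair identity is added to class 1 and buys only after the opening. In both proofs it suffices to bound the regret averaged over a random market.

### Proof of Proposition 1

Let $N=\min\{k,T\}$ and $\varepsilon=\frac14\sqrt{N/T}$. Draw $s^*$, and a *favorite* for each identity, independently and uniformly from $\{1,2\}$. An identity is fair if its favorite is $s^*$. Seller $s^*$ has quality $\frac12+\varepsilon$ and the others have quality $\frac12$. Every identity reports a Bernoulli rating with mean $\frac12+\varepsilon$ for its favorite and $\frac12$ otherwise. Fair ratings are thus unbiased.

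The favorites and the record of the opening are jointly independent of $s^*$. Each purchase in the opening therefore contributes $\varepsilon/2$ times the probability that the buyer is not sent to her favorite.

Fix a purchase. Condition on the sequence of identities and on all other identities' favorites, and let $j$ be the buyer's number of earlier purchases. Her two possible favorites give laws of the preceding record with Kullback–Leibler divergence at most $6\varepsilon^2j$. By Pinsker's inequality, their total variation distance is at most $\varepsilon\sqrt{3j}$. Since $\mathbb Ej\le T/N$, this distance averages less than $\frac12$. She therefore misses her favorite with probability at least $\frac14$, and the regret is at least $\varepsilon T/8=\sqrt{TN}/32$. QED

### Proof of Proposition 2

Set

$$n=\lceil\log_2T\rceil,\qquad L=\Big\lceil\frac{8T}{NK}\Big\rceil,\qquad \sigma^2=\frac1{32(n+1)\ln(64T^2)},$$

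$$V=\frac{\delta^2}{8\ln(32T)},\qquad\varepsilon=\sigma\sqrt{\frac V{L+n}}\le\frac14 .$$

*Sellers.* Draw $s^*$ uniformly. It always gives quality $\frac12+\varepsilon$. Other sellers give $\frac12+\varepsilon$ to a buyer with at least $L$ earlier purchases from $s^*$, and $\frac12$ otherwise. Write the quality of a buyer's $j$th purchase as $\frac12+\mu_j$. The value $\mu_j\in\{0,\varepsilon\}$ is determined by $s^*$ and her first $j$ sellers.

*Fair buyers.* Each has an independent drift $\zeta_j=\sigma\sum_{I\ni j}\chi_I$. Here $I$ ranges over the dyadic intervals of $\{1,\dots,2^n\}$, including singletons, and the $\chi_I$ are independent standard normal variables. Her $j$th subjective term is $\zeta_j$ clipped to $[-\frac14,\frac14]$.

Put $y_j=\mu_j+\zeta_j$. Let $f_j$ be the density of $(\zeta_1,\dots,\zeta_j)$, with $f_0=1$. Call a buyer's record *regular up to $j$* if

$$|y_l-\mu_l|\le\tfrac14\quad\text{and}\quad(1-\delta)f_l(y-\mu)\le f_l(y)\qquad\text{for all }l\le j .$$

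Let $\tilde f_j=f_j(y-\mu)$ on such records and $\tilde f_j=0$ on all others. On a regular record, her ratings are $\frac12+y_l$.

*Unfair buyers.* Define $D_j=f_j(y)-(1-\delta)\tilde f_j$. Then $D_j\ge0$ and $D_0=\delta$. Whichever seller is selected for purchase $j$, we have $\int\tilde f_j\,dy_j\le\tilde f_{j-1}$, so $\int D_j\,dy_j\ge D_{j-1}$.

An unfair buyer draws $y_j$ with density $D_j/\int D_j\,dy_j$ and reports $\frac12+y_j$ clipped to $[0,1]$. The denominator is positive almost surely. Let $Q_j$ be the product of her first $j$ conditional densities. Induction gives $\delta Q_j\le D_j$, that is,

$$(1-\delta)\tilde f_j+\delta Q_j\le f_j(y).\tag{1}$$

*Fair records are usually regular.* Each $\zeta_j$ has variance $(n+1)\sigma^2$, so $\Pr(|\zeta_j|>\frac14)\le1/(32T^2)$. There are at most $T^2$ such values, so the first regularity condition fails somewhere with probability at most $\frac1{32}$.

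For the second condition, write the covariance of $(\zeta_1,\dots,\zeta_j)$ as $\sigma^2JJ^\top=UU^\top$. Here $J$ is the incidence matrix of points and dyadic intervals, and $U$ is the lower triangular Cholesky factor. Put $\xi=U^{-1}\zeta$ and $v=U^{-1}\mu$. Each $v_l$ is determined once the buyer's $l$th seller is selected, and $\xi_l$ is then a fresh standard normal variable. Moreover,

$$\ln\frac{f_j(y-\mu)}{f_j(y)}=\sum_{l\le j}v_l\xi_l+\frac12\sum_{l\le j}v_l^2 .$$

The support of $\mu$ consists of at most $L$ points and a final segment. A proper final segment of $\{1,\dots,2^n\}$ is a disjoint union of at most $n$ dyadic intervals. Hence $\mu=\varepsilon J\omega$ for a zero-one vector $\omega$ with at most $L+n$ ones. Since $J^\top(JJ^\top)^{-1}J$ is an orthogonal projection,

$$\sum_{l\le j}v_l^2\le\varepsilon^2(L+n)/\sigma^2=V\le\delta .$$

Apply Ville's inequality to $\exp(a\sum v_l\xi_l-\frac{a^2}2\sum v_l^2)$ with $a=\delta/(2V)$. It shows that $\sum v_l\xi_l$ ever exceeds $\delta/2$ with probability at most $e^{-\delta^2/(8V)}=1/(32T)$. Otherwise the likelihood ratio stays at most $e^\delta\le1/(1-\delta)$.

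A union bound over buyers now shows that the event $\mathcal R$, that all fair records stay regular throughout the opening, has probability at least $\frac{15}{16}$.

*The record hides $s^*$.* Let $P_0$ be the law of the opening when every identity uses an independent copy of $\zeta$ as its sequence $y$ and reports $\frac12+y_j$ clipped to $[0,1]$. This law does not involve $s^*$.

In the actual market, average over which identities are fair. The density of the record on $\mathcal R$ is a product of the arrival probabilities, the mechanism's selection probabilities, and one factor $(1-\delta)\tilde f+\delta Q$ per identity. Under $P_0$, the last factors are replaced by $f(y)$. By (1), every event $\mathcal E$ determined by the record satisfies

$$\Pr(\mathcal E\cap\mathcal R\mid s^*)\le P_0(\mathcal E).\tag{2}$$

*Regret.* Fix a purchase in the opening. Say that it *covers* seller $s$ if the buyer is sent to $s$ or has already bought from $s$ at least $L$ times. Under $P_0$, the expected number of sellers it covers is at most $1+T/(NL)\le K/4$. By (2), it covers $s^*$ with probability at most $\frac14+\frac1{16}$.

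With probability at least $1-\delta-\frac5{16}\ge\frac3{16}$, the purchase is therefore fair and does not cover $s^*$, in which case it loses $\varepsilon$. The regret is at least $3\varepsilon T/16$. Finally, $L+n\le C\log T\cdot\max\{1,T/(NK)\}$, so

$$\varepsilon\ge c\,\delta\min\{1,\sqrt{NK/T}\}/\log^2T.\qquad\text{QED}$$

### Proof of Proposition 3

Fix a seller $s^*$ and one class. In this proof, $k$ is the number of unfair identities in that class, $\bar\lambda$ is its total fair frequency, and $q_t(s)$ is the quality offered to it. It suffices to bound its regret by

$$C\big(\eta\bar\lambda T\log^2T+(K+k)\eta^{-1}\log^6T\big)\tag{3}$$

and sum over classes. We may assume $K+k\le T$, since otherwise (3) is trivial.

Call a node *clean* if it contains no unfair identity, and let $\lambda_z$ be the total fair frequency in node $z$. Parts 1 and 2 condition on the placement and the lists.

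For a seller $b$, put $u_t(b)=q_t(b)$. For a leaf $b$, let $u_t(b)$ be the expected quality reached by a referral chain that starts at its team in stage 3 of round $t$. These values are fixed before $i_t$ is drawn, and they agree on leaves of the same team.

Suppose that $i_t$ sits at leaf $b$, and let $b_r$ be the $r$th source on her list. Condition on the past, $q_t$ and $i_t$. The mean of the subjective term cancels in $A_r$, so

$$\mathbb EA_r=u_t(b_r)-u_t(b).\tag{4}$$

Since $R\le1$, $A_r\ge-1$ and $\gamma\le\frac13$, we also have

$$\mathbb EA_r^2\le\frac1{p(r)}-1,\qquad\mathbb E(A_r-\gamma)^2\le\frac1{p(r)}.\tag{5}$$

**Part 1: With probability at least $1-1/T$, no clean team raises an alarm.**

Follow a clean team $v$ with $\lambda_v>0$ from its creation. Put $W=\sum_rw_r$ and $a_r=A_r+\beta_r-\gamma$. Since $\eta_ra_r\le1$, a purchase increases $W$ by at most

$$\Big(\sum_j\eta_jw_j\Big)\sum_rp'(r)\big(a_r+\eta_ra_r^2\big).$$

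We have $p'\le p/(1-\Gamma)\le2p$ and $\mathbb Ea_r^2\le2/p(r)+2$. Consequently,

$$\sum_rp'(r)A_r=R\Big(\frac{p'(\rho)}{p(\rho)}-1\Big)\le2\Gamma,$$

$$\sum_rp'(r)\beta_r\le2\Gamma,\qquad\sum_rp'(r)\eta_r\mathbb Ea_r^2\le6\Gamma .$$

As $\gamma=10\Gamma$, the process $W$ is a supermartingale starting at $T$.

Now fix a node $z\subseteq v$ and put $\theta=\lambda_z/\lambda_v$. A purchase in $v$ changes $X_{z,r}-\theta\ln w_r$ by $\xi-\theta\eta_r\beta_r$, where

$$\xi=\eta_r\big(\mathbf 1[i_t\in z]-\theta\big)(A_r-\gamma).$$

Given the past and $i_t\in v$, the buyer lies in $z$ with probability $\theta$. The mean (4) is the same for all members of $v$, because sellers cannot tell them apart. Hence $\mathbb E\xi=0$. Also $|\xi|\le1$, and $\mathbb E\xi^2\le\theta\eta_r\beta_r$ by (5). Therefore $\exp(X_{z,r}-\theta\ln w_r)$ is a supermartingale starting at 1.

Apply Ville's inequality with factor $T^9$ to all these processes. The tree has fewer than $4T^2$ nodes, so the total failure probability is at most $(4T^2+16T^5)T^{-9}\le1/T$. If none fails, then $w_r\le T^{10}$ and $X_{z,r}\le19\ln T$ in every clean team.

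**Part 2: A clean node does almost as well as each of its sources.**

Let $\tau$ be the first round in which a clean team raises an alarm, or $T$ if there is none. The event $t\le\tau$ is determined before round $t$. Define

$$\Phi(b)=\mathbb E\sum_{t\le\tau}u_t(b).$$

Let $z$ be a clean node within a district, with $\lambda_z>0$. Up to and including the fair purchase of round $\tau$, it lies within a single team. Its leaves thus share one value $\Phi(z)$. The regret of its buyers through round $\tau$ is $\lambda_z(\Phi(s^*)-\Phi(z))$.

In this period $z$ belongs to at most $h+1$ successive teams. Under each, $X_{z,r}$ ends at no more than $20\ln T+1\le21\ln T$, since its increments are at most 1. With $B=21(h+1)\ln T/\eta$, it follows that

$$\sum_{t\le\tau}\mathbf 1[i_t\in z]\,(A_{t,r}-\gamma)\le Br .$$

Taking expectations and using (4) gives

$$\Phi(b_r)-\Phi(z)\le Br/\lambda_z+\gamma T,\tag{6}$$

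where $b_r$ is the $r$th source of the district containing $z$. For the analysis, extend every list by infinitely many independent sources. Inequality (6) remains true for $r>T$, since its left side is at most $T$.

**Part 3: Short referral paths exist.**

Let $M$ be the least power of two that is at least $2(K+k)$, so that $K'\le M\le2^h$. Call the $M$ nodes at depth $\log_2M$ *blocks*, and write $H=H_M$.

Fix a district $a$ and a set $S$ of $m\ge0$ blocks, independently of the lists. A *path* is a sequence of $d$ list entries. The first is on the list of $a$, and the last is $s^*$. Every entry but the last is a leaf of a block in $S$, and the next entry is on the list of that block's district.

We construct a random path whose list positions satisfy $r_1\ge\dots\ge r_d$ and

$$\mathbb Er_1\le\frac{2MH^2}{\max\{m,1\}},\qquad\mathbb E[d\mid r_1]\le H.\tag{7}$$

Let $n_x$ be the number of districts with at least $x$ blocks in $S$. Since $\sum_xn_x=m$, some $x\le M/K'$ has $xn_x\ge m/H$. Take $x=1$ if $m=0$. The *participants* are these $n_x$ districts together with $a$. Their number $\nu$ satisfies $\nu x\ge\max\{m,1\}/H$.

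In each participant other than $a$, designate exactly $x$ blocks of $S$. A source falls in a given participant's designated blocks with probability $\kappa=x/(2M)$. It equals $s^*$ with probability $1/(2K)\ge\kappa$. Use independent coins to accept occurrences of $s^*$, so that a source is an accepted $s^*$ with probability exactly $\kappa$.

Order the participants uniformly at random. In pass $r=1,2,\dots$, each unconnected participant in turn inspects position $r$ of its list. It becomes connected if it finds an accepted $s^*$ or a leaf in a designated block of a connected participant. Stop when $a$ is connected. Its chain of connections is a path with nonincreasing positions.

When $j-1$ participants are connected, an inspection succeeds with probability $j\kappa\le\frac12$. Given success, its target is uniform among those participants and $s^*$. Condition on the order and on the sequence of successes and failures. The expected path length $d_j$ of the $j$th connected participant obeys $d_j=1+\frac1j\sum_{l<j}d_l$, with $d_0=0$. Thus $d_j=H_j\le H$.

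To compute $\mathbb Er_1$, continue the process with artificial trials of success probability $j\kappa$ until everyone is connected. The expected total number of inspections is $H_\nu/\kappa$. The continued process of successes and failures is symmetric in the participants, so $\mathbb Er_1=H_\nu/(\nu\kappa)$. This proves (7).

**Part 4: Summation.**

Condition on the placement only. For a block $z$, let $m_z$ be the number of clean blocks with frequency at least $\lambda_z$. If $\lambda_z>0$, apply Part 3 to these blocks and to the district of $z$.

Let $c_z$ be the number of maximal clean nodes in $z$. Then $c_z=1$ if $z$ is clean, and $c_z\le hk_z$ if it contains $k_z\ge1$ unfair identities.

Apply (6) to each of these nodes with the first entry of the path, and then to each block along the path. Those blocks have frequency at least $\lambda_z$ and use positions at most $r_1$. The regret through round $\tau$ of the buyers in clean leaves of $z$ is therefore at most

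$$c_zBr_1+\gamma\lambda_zT+\lambda_z(d-1)\Big(\frac{Br_1}{\lambda_z}+\gamma T\Big)\le(c_z+d)Br_1+d\gamma\lambda_zT .$$

By (7), the expected sum over blocks is at most

$$H\gamma\bar\lambda T+2BMH^2\;\mathbb E\sum_z\frac{c_z+H}{\max\{m_z,1\}}.\tag{8}$$

The $j$th most frequent clean block has $m_z\ge j$. Clean blocks thus contribute at most $(1+H)H$ to the sum in (8).

For the other blocks, charge $(h+H)/\max\{m_z,1\}$ to each unfair identity in $z$. Condition on the placement of the fair identities, and order the blocks by decreasing frequency. A given unfair identity falls in a uniformly random position $j$ of this order.

Given $j$ and the number $n\ge M/2$ of clean blocks, the clean blocks form a uniform $n$-subset of the other $M-1$. Let $Y\le m_z$ count those before position $j$. Vandermonde's identity gives

$$\mathbb E\frac1{1+Y}=\frac{\sum_{y\ge0}\binom{n+1}{y+1}\binom{M-1-n}{j-1-y}}{(n+1)\binom{M-1}{j-1}}\le\frac M{j(n+1)}\le\frac2j .$$

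Since $1/\max\{m_z,1\}\le2/(1+Y)$, the expected total charge is at most $k(h+H)\cdot4H/M\le2H(h+H)$.

The expectation in (8) is thus $O(\log^2T)$. We also have $M<4(K+k)$, $H=O(\log T)$, $B=O(\eta^{-1}\log^2T)$ and $\gamma=O(\eta\log T)$. Hence (8) is bounded by (3).

Two kinds of purchases remain. Rounds after $\tau$ contribute at most 1 in expectation, by Part 1. Fair buyers who share a leaf with an unfair identity contribute at most $Tk/2^h\le1$. QED

### Proof of Proposition 4

Let $W=\sum_s\prod_j(\pi+(1-\pi)x_{j,s})$, which starts at $K$. Since $\eta a_s\le1$, a purchase increases $W$ by

$$\sum_sZ_s(e^{\eta a_s}-1)\le\Big(\sum_sZ_s\Big)\sum_sp(s)\big(\eta a_s+\eta^2a_s^2\big).$$

Whatever rating is reported, $\sum_sp(s)a_s=-4\eta K$ and $a_s^2\le2+2\cdot\mathbf 1[s=s']/p(s)^2$. Hence $\mathbb E\sum_sp(s)a_s^2\le4K$. So $W$ is a nonnegative supermartingale over all purchases, and its final expectation is at most $K$.

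Fix a seller $s$. At most $T$ fair identities ever purchase, so at the end

$$W\ge\pi^k(1-\pi)^T\exp\Big(\eta\sum_ta_{t,s}\Big),$$

where the sum runs over fair purchases. The expectation of that sum is the regret against $s$ minus $4\eta KT$. Take logarithms, apply Jensen's inequality, and use $(1-\pi)^T\ge1/e$. QED

### Proof of the Theorem

*Upper bound.* Regret never exceeds $T$. Proposition 3 with $\eta=\log^2T\sqrt{(KG+k)/T}$ gives $C\sqrt{T(KG+k)}\log^4T$. Proposition 4 with $\eta=\sqrt{(k+1)\ln T/(KT)}$ gives $C\sqrt{TK(k+1)\log T}$. If either choice is inadmissible, the corresponding bound already exceeds $T$ for large enough $C$. The smallest of the three bounds is at most $C\Psi\log^4T$.

*Lower bound.* With $K$ Bernoulli sellers and no unfair identities, every rule has regret at least $c\min\{T,\sqrt{KT}\}$ on some instance (Auer et al., 2002, Theorem 5.1 and its proof). Proposition 1 gives $c\min\{T,\sqrt{Tk}\}$.

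For $k\ge1$ and $K\ge8$, apply Proposition 2 with $\delta=\frac12$ and $N=\min\{G,k,T\}$. This uses at most $G$ classes and at most $k$ unfair identities, and gives

$$c\min\{T,\sqrt{TK\min\{G,k\}}\}/\log^2T .$$

For $K<8$, the same bound follows from Proposition 1. Since $k+K\min\{G,k+1\}\le k+K+K\min\{G,k\}$, the largest of the three bounds is at least $c\Psi/\log^2T$.

*Exact ratings.* In the Bernoulli constructions, let the Bernoulli outcomes be the qualities themselves. In Proposition 2, let every seller add the buyer's clipped drift to the quality it gives her, which is possible because each identity has its own class. These changes make fair ratings exact and alter neither the law of the record nor the expected regret. QED
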